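# A Short Proof of a Corrected Convergence Theorem for the Fast Shift-Splitting Iteration Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Dou, Yin and Liao for the fast shift-splitting method, applied to saddle point problems with a positive definite (1,1) block, is corrected and given a short proof. Two examples of order four show that both implications of the printed theorem are false. Once a misprinted exponent is corrected, its two conditions reduce to one inequality in three Rayleigh quotients of an eigenvector. We prove that the method converges, or semi-converges for a consistent singular problem, if and only if this inequality holds for an explicitly described subset of the eigenpairs. In particular, the corrected conditions are sufficient. The proof needs no root criterion for complex polynomials.

**AMS subject classifications:** 65F10, 65F08

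**Key words:** Saddle point problems, fast shift-splitting, convergence, semi-convergence, counterexample.

## 1. Introduction

We study the saddle point problem

$$
\mathscr A\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad 
\mathscr A=\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}, \tag{1.1}
$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times n}$ and $m\le n$. We write $H=\frac12(A+A^T)$ and $S=\frac12(A-A^T)$, and assume throughout that $A$ is positive definite, meaning that $H$ is. Such systems occur in fluid dynamics and constrained optimization; see the survey [2]. If $B$ is rank deficient, then (1.1) is singular, and we assume that it is consistent.

Shift-splitting was introduced by Bai, Yin and Su [1] and carried over to saddle point problems by Cao, Du and Niu [4]. A two-parameter version for nonsymmetric problems was analyzed in [5]. Dou, Yin and Liao [6] then proposed the fast shift-splitting (FSS) method, which has one parameter $\alpha>0$. For an eigenpair $(\lambda,(u;v))$ of its iteration matrix with $\lambda\ne1$, they define the real numbers $a>0$, $b\ge0$ and $l$ by

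$$
a=\frac{u^*Hu}{u^*u},\qquad b=\frac{u^*B^TBu}{u^*u},\qquad il=\frac{u^*Su}{u^*u}. \tag{1.2}
$$

Their main result [6, Theorem 3.1] asserts that, for $B$ of full row rank, convergence is equivalent to the eigenpairs satisfying

$$
\begin{cases}
\alpha^2l^2<\alpha^2a^2+b^2+2a\alpha^3+2b\alpha^2+2ab\alpha,\\
4a^2\alpha^4+2a\alpha^3(a^2+4b-l^2)+(5a^2b+4b^2-3b^2l^2)\alpha^2+4ab^2\alpha+b^3>0.
\end{cases} \tag{1.3}
$$

The same criterion is stated for semi-convergence in [6, Theorem 4.3].

This assertion cannot be proved as it stands, for two reasons. First, the term $3b^2l^2$ should be $3bl^2$, and without this correction (1.3) is not sufficient (Example 5.1). Second, the argument in [6] tests both roots of a scalar quadratic, although only one of them need be an eigenvalue. As a result, (1.3) is not necessary, with or without the correction (Example 5.2).

In this paper we prove the corrected sufficiency statement with no additional hypothesis, together with an exact converse. Put $c=b/\alpha$. The corrected conditions (1.3) are equivalent to the single inequality

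$$
(2a+3c)\,l^2<(a+c)^2(4\alpha+2a+c). \tag{1.4}
$$

Call an eigenpair with $\lambda\neq1$ *outer* if

$$
(\alpha+a+c)\,|1-\lambda|^2>c. \tag{1.5}
$$

We show that the method converges, or semi-converges in the singular case, if and only if every outer eigenpair satisfies (1.4).

The only earlier argument for this criterion known to us is the one in [6]. It invokes Miller's root criterion [7], removes a square root by squaring, and simplifies the resulting polynomial inequality. Here these steps are replaced by evaluating one decreasing function at one point. In the singular case, the block inverse and the singular value decomposition used in [6] are not needed either.

The reduction to the quotients (1.2) is taken from [6]. Applying a Möbius transformation to $\lambda$ and comparing real parts was used for unconditionally convergent shift-splitting methods by Salkuyeh, Masoudi and Hezari [9] and by Salkuyeh and Rahimian [10]. Our treatment of the eigenvalue $1$ is a shortened form of the argument in [10, Theorem 2]. The decreasing function expresses the fact that a Joukowski map takes concentric circles to confocal ellipses, a classical tool for SOR and two-step methods [8, 11].

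Section 2 recalls the method and relates (1.3) to (1.4). Sections 3 and 4 treat the nonsingular and singular cases. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. The Fast Shift-Splitting Iteration Method

For $\alpha>0$, write $\mathscr A=\mathscr M-\mathscr N$ with

$$
\mathscr M=\begin{pmatrix}\alpha I+H&B^T\\-B&\alpha I\end{pmatrix},\qquad
\mathscr N=\begin{pmatrix}\alpha I-S&0\\0&\alpha I\end{pmatrix}.
$$

**The FSS iteration method** [6]. Starting from any $w^{(0)}$, solve

$$
\mathscr Mw^{(k+1)}=\mathscr Nw^{(k)}+(f;g),\qquad k=0,1,2,\dots
$$

The matrix $\mathscr M$ is invertible because its symmetric part is positive definite. The iteration matrix is

$$
\Gamma=\mathscr M^{-1}\mathscr N=I-\mathscr M^{-1}\mathscr A. \tag{2.1}
$$

To compare (1.4) with (1.3), multiply (1.4) by $\alpha^3$. This gives

$$
(a\alpha+b)^2(4\alpha^2+2a\alpha+b)-\alpha^2(2a\alpha+3b)\,l^2>0,
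$$

which expands to the second line of (1.3) with $3bl^2$ in place of $3b^2l^2$. The first line of (1.3), divided by $\alpha^2$, is

$$
l^2<(a+c)(2\alpha+a+c). \tag{2.2}
$$

It follows from (1.4), since $2a+3c\ge2(a+c)$ and $4\alpha+2a+c\le2(2\alpha+a+c)$. Hence the corrected conditions (1.3) are equivalent to (1.4).

## 3. Convergence Analysis for the Nonsingular Case

The method converges exactly when the spectral radius $\rho(\Gamma)$ is less than $1$. For $\lambda\ne1$ we use the variable $z=1/(1-\lambda)$. Since $|\lambda|=|z-1|/|z|$,

$$
|\lambda|<1\iff\operatorname{Re}z>\tfrac12. \tag{3.1}
$$

We need two lemmas, neither of which involves the rank of $B$.

**Lemma 3.1.** *If $q=(u;v)\in\mathbb C^{n+m}$ and $\mathscr Aq=0$, then $u=0$ and $B^Tv=0$.*

*Proof.* We have $0=\operatorname{Re}(q^*\mathscr Aq)=u^*Hu$, so $u=0$. The first block row then gives $B^Tv=0$. □

**Lemma 3.2.** *Let $\alpha,a>0$, $c\ge0$, $l\in\mathbb R$ and $p=\alpha+a+c$. Suppose that $z\ne0$ satisfies*

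$$
cz+\frac pz=a+2c+il, \tag{3.2}
$$

*and put $t=p/|z|^2$.*

*(i) If $t\le c$, then $\operatorname{Re}z>1$.*

*(ii) If $t>c$, then $\operatorname{Re}z>\frac12$ if and only if (1.4) holds.*

*Proof.* Write $z=\xi+i\eta$. Since $p/z=t\bar z$, the real and imaginary parts of (3.2) are

$$
(c+t)\xi=a+2c,\qquad (c-t)\eta=l. \tag{3.3}
$$

The first equation gives (i). It also shows that $\xi>\frac12$ if and only if $t<\tau$, where $\tau=2a+3c>c$.

Now let $t>c$. By (3.3), $p=t(\xi^2+\eta^2)=F(t)$, where

$$
F(s)=\frac{(a+2c)^2s}{(s+c)^2}+\frac{l^2s}{(s-c)^2},\qquad s>c.
$$

The function $F$ is strictly decreasing, because $(s\pm c)^2/s=s+c^2/s\pm2c$ is positive and strictly increasing for $s>c$. As $\tau+c=2(a+2c)$ and $\tau-c=2(a+c)$, we obtain

$$
t<\tau\iff F(\tau)<p\iff \tau+\frac{\tau\,l^2}{(a+c)^2}<4p.
$$

The last inequality is (1.4), since $4p-\tau=4\alpha+2a+c$. □

**Theorem 3.1.** *Suppose that $A$ is positive definite, $B$ has full row rank and $\alpha>0$. The FSS method converges if and only if every outer eigenpair of $\Gamma$ satisfies (1.4). In particular, it converges if every eigenpair satisfies (1.3) with $3bl^2$ in place of $3b^2l^2$.*

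*Proof.* By Lemma 3.1, $\mathscr A$ is nonsingular, so $1$ is not an eigenvalue of $\Gamma$.

Let $(\lambda,w)$ be an eigenpair with $\lambda\ne1$ and $w=(u;v)$, and put $z=1/(1-\lambda)$. By (2.1), the equation $\Gamma w=\lambda w$ is equivalent to $\mathscr Mw=z\mathscr Aw$. The second block row reads $\alpha v=(1-z)Bu$, so $u\ne0$. Substitution into the first block row gives

$$
Q(z)u=0,\qquad Q(z)=\frac{(1-z)^2}{\alpha}B^TB-zA+\alpha I+H. \tag{3.4}
$$

Multiplying on the left by $u^*/(z\,u^*u)$ yields (3.2).

Here $t=p|1-\lambda|^2$, so the eigenpair is outer exactly when $t>c$. Apply Lemma 3.2 and (3.1). If the eigenpair is not outer, then $|\lambda|<1$. If it is outer, then $|\lambda|<1$ if and only if (1.4) holds. This proves the equivalence, and the last statement follows from Section 2. □

We record some consequences. By Lemma 3.2(i), an eigenpair that is not outer has $|\lambda-\frac12|<\frac12$. Thus (1.4) is necessary for every eigenpair whose eigenvalue lies outside this disc. It is also necessary whenever $Bu=0$, since (1.5) then holds automatically.

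The scalar equivalence on which the argument of [6] rests also follows, in both directions.

**Corollary 3.1.** *Let $\alpha,a>0$, $b\ge0$, $l\in\mathbb R$ and $c=b/\alpha$. Then (1.4) holds if and only if every root $\lambda\ne1$ of*

$$
(\alpha^2+a\alpha+b)\lambda^2+(il\alpha-a\alpha-2\alpha^2)\lambda+\alpha^2-il\alpha=0 \tag{3.5}
$$

*has modulus less than one. The root $\lambda=1$ occurs only for $b=0$.*

*Proof.* The left side of (3.5) equals $b$ at $\lambda=1$. For $\lambda\ne1$, the equation is (3.2) with $z=1/(1-\lambda)$.

If $c=0$, then (3.2) has one root, and Lemma 3.2(ii) applies to it. If $c>0$, its two roots have product $p/c$, so their values of $t$ have product $c^2$. When these values differ, one is larger than $c$ and the other smaller, and Lemma 3.2 gives the claim. When both equal $c$, both roots have real part greater than $1$, and (1.4) holds because $l=0$ by (3.3). □

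## 4. Semi-Convergence Analysis for the Singular Case

The method is semi-convergent if it converges to a solution of (1.1) from every initial vector. We use the following standard characterization.

**Lemma 4.1** ([3]). *For a consistent singular system, a splitting iteration with iteration matrix $\Gamma$ is semi-convergent if and only if $\operatorname{rank}(I-\Gamma)^2=\operatorname{rank}(I-\Gamma)$ and*

$$
\gamma(\Gamma):=\max\{|\lambda|:\lambda\text{ is an eigenvalue of }\Gamma,\ \lambda\ne1\}<1.
$$

### 4.1. The rank condition

**Theorem 4.1.** *If $A$ is positive definite and $\alpha>0$, then $\operatorname{rank}(I-\Gamma)^2=\operatorname{rank}(I-\Gamma)$ for every $B$.*

*Proof.* Let $(I-\Gamma)^2w=0$ and $q=(I-\Gamma)w$. We must show that $q=0$. By (2.1), $\mathscr Aq=0$ and $\mathscr Mq=\mathscr Aw$. Lemma 3.1 gives $q=(0;v)$ with $B^Tv=0$, so $q^*\mathscr A=0$. Therefore

$$
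\alpha\,v^*v=q^*\mathscr Mq=q^*\mathscr Aw=0,
$$

and $q=0$. □

### 4.2. The condition $\gamma(\Gamma)<1$

**Theorem 4.2.** *Suppose that $A$ is positive definite, $B$ is rank deficient, (1.1) is consistent and $\alpha>0$. The FSS method is semi-convergent if and only if every outer eigenpair of $\Gamma$ satisfies (1.4). In particular, it is semi-convergent if the corrected conditions (1.3) hold for every eigenpair with $\lambda\ne1$.*

*Proof.* The proof of Theorem 3.1 used the rank of $B$ only to exclude the eigenvalue $1$. It therefore shows that $\gamma(\Gamma)<1$ if and only if every outer eigenpair satisfies (1.4). Lemma 4.1 and Theorem 4.1 complete the proof. □

In [6], the singular criterion is expressed through quotients $\hat a,\hat b,\hat l$ formed in the singular vector bases of $B$. An orthogonal change of basis preserves Rayleigh quotients, so these are the numbers (1.2).

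## 5. Counterexamples

All computations in this section are exact. The elimination leading to (3.4) is reversible. Hence the eigenvalues $\lambda\ne1$ of $\Gamma$ are the numbers $1-1/z$ with $\det Q(z)=0$, and the corresponding vectors $u$ are the nonzero null vectors of $Q(z)$.

### 5.1. Nonsingular case

**Example 5.1** (The printed conditions are not sufficient). Take

$$
\alpha=\frac12,\qquad A=\begin{pmatrix}1&2\\-2&1\end{pmatrix},\qquad B=\frac1{\sqrt2}\,I.
$$

Every $u\ne0$ has $a=1$, $b=\frac12$ and $l^2\le4$. The printed conditions (1.3) become $l^2<6$ and $l^2<40/7$, so all eigenpairs satisfy them. However, for $u=(1,i)^T$ and $z=(1-i)/2$,

$$
Q(z)u=\Big[(1-z)^2-(1+2i)z+\tfrac32\Big]u=0.
$$

Thus $\lambda=-i$ is an eigenvalue, and the method does not converge.

**Example 5.2** (The restriction to outer eigenpairs cannot be dropped). Take

$$
\alpha=200,\qquad A=\begin{pmatrix}1&400\\-400&830\end{pmatrix},\qquad B=\begin{pmatrix}\sqrt{1000}&0\\0&\sqrt{41200}\end{pmatrix}.
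$$

Then $B^TB/\alpha=\operatorname{diag}(5,206)$ and

$$
Q(z)=\begin{pmatrix}5z^2-11z+206&-400z\\400z&206z^2-1242z+1236\end{pmatrix},
$$

$$
\det Q(z)=(z^2-7z+206)(1030z^2-1266z+1236).
$$

Both factors have nonreal roots. For a nonreal root $z$ of a real quadratic $\phi$, we have $|\lambda|^2=|z-1|^2/|z|^2=\phi(1)/\phi(0)$. The two factors give $200/206$ and $1000/1236$. Hence $\rho(\Gamma)^2=100/103$, and the method converges.

Let $z=(7+5\sqrt{31}\,i)/2$, a root of the first factor. The first row of the singular matrix $Q(z)$ equals $4z\,(z-1,\,-100)$, so $u=(100,\,z-1)^T$ is a null vector. Since $|z-1|^2=200$, we have $u^*u=10200$ and

$$
a=\frac{880}{51},\qquad c=\frac{456}{51},\qquad l=\frac{1000\sqrt{31}}{51}.
$$

Consequently,

$$
l^2=\frac{31\,000\,000}{51^2}>\frac{29\,039\,296}{51^2}=(a+c)(2\alpha+a+c).
$$

So (2.2) fails. This is the first inequality in (1.3), which the misprint does not affect. Moreover $|\lambda|=\rho(\Gamma)$, so the conditions are not necessary even for eigenvalues of largest modulus. In agreement with Theorem 3.1, this eigenpair is not outer: $t=56/51<c$.

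### 5.2. Singular case

**Example 5.3.** In either example above, replace $A$ by $\operatorname{diag}(A,1)$ and $B$ by $\operatorname{diag}(B,0)$, and take a consistent right-hand side. Up to a permutation, the new iteration matrix is the direct sum of the old one and $\operatorname{diag}(\alpha/(\alpha+1),\,1)$.

Neither added eigenvalue was present before, because the old eigenvalues are all nonreal. For Example 5.2 this was shown above. In Example 5.1, for real $z\ne0$, the matrix $Q(z)$ is a real multiple of $I$ minus $zS$, and is therefore invertible.

The eigenpair for $\alpha/(\alpha+1)$ has $a=1$ and $b=l=0$, so it satisfies (1.3). Thus the first enlarged problem satisfies the printed conditions, yet the method is not semi-convergent. The second violates them, yet the method is semi-convergent. Both implications of [6, Theorem 4.3] therefore fail as printed.

## 6. Conclusion

For positive definite $A$ and $\alpha>0$, the FSS method converges, or semi-converges for a consistent singular problem, exactly when its outer eigenpairs satisfy (1.4). This establishes the sufficiency part of the theorem in [6] after one exponent is corrected, and replaces its false necessity part by an exact converse. Both directions follow from the monotonicity argument in Lemma 3.2.
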